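# Manipulation Testing in Boundary Discontinuity Designs with Rounded Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manipulation test of Bugni, Crippa and Restrepo (2026) uses the observations nearest to the assignment boundary and assumes that the $d$ scores have a density. This paper asks how coarsely the scores can be rounded. With a threshold on a single score, the grid spacing $h$ must be $o(1/n)$. Curved boundaries tolerate much more. For most positions of the grid, $h=o(n^{-1/d})$ suffices for piecewise analytic boundaries without cylindrical faces, and this rate is sharp. Validity for every position of the grid and every $C^2$ boundary with nonzero Gaussian curvature holds if and only if $h=O(n^{-(d+1)/(2d)})$. The proofs rest on two equidistribution theorems for lattice points in thin shells. The first allows the Gaussian curvature to vanish identically. The second reaches the critical thickness with only two derivatives.

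## 1 Introduction

This paper studies manipulation testing in boundary discontinuity designs (BDDs) when the scores are recorded on a grid. In a BDD, a unit is treated when its vector of $d\ge2$ scores falls on one side of a known boundary $\mathcal B$. Bugni, Crippa and Restrepo (2026), henceforth BCR, test for manipulation by checking whether the sides of the $q$ observations nearest to $\mathcal B$ look like fair coin flips. Their theory requires a density near $\mathcal B$. Test scores, clinical readings and map coordinates, however, have finite precision.

The selected observations lie at distance of order $1/n$ from $\mathcal B$, so it may seem that the grid spacing $h$ must be much smaller than $1/n$. For a scalar cutoff this is correct. On a coarser grid the selected observations typically share one value, and the test rejects.

A curved boundary behaves differently. It cuts through many grid cells and passes very close to some grid points. The test selects observations at these points, and its validity depends on whether they are evenly divided between the two sides. This is a lattice point problem, and its answer involves the shape of $\mathcal B$:

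| Faces of the boundary | Grid positions | Condition | When $d=2$ |
|---|---|---|---|
| Thresholds on single scores | all | $nh\to0$ | $h=o(n^{-1})$ |
| $C^2$, nonzero Gaussian curvature | all | $nh^{2d/(d+1)}=O(1)$ | $h=O(n^{-3/4})$ |
| Analytic, not cylinders | most | $nh^d\to0$ | $h=o(n^{-1/2})$ |

Under each condition, the test has the same limiting size and power as with continuous scores. None of the rates can be improved: beyond each, there are boundaries in the class for which the null rejection probability approaches one. The last condition says only that the expected number of observations per grid point vanishes.

Section 1.1 discusses earlier work. Section 2 describes the setting and the test, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B states the published theorems they use.

### 1.1 Related Literature

Manipulation tests go back to McCrary (2008), and BCR extend the sign test of Bugni and Canay (2021). Crippa (2025) and Samiahulin (2026) give other multivariate tests for continuous scores. Discrete scalar scores are studied by Lee and Card (2008) and Kolesár and Rothe (2018), with manipulation tests proposed by Frandsen (2017) and Cerqueti and Ventura (2026). I know of no earlier analysis of how rounding interacts with the shape of the boundary in these tests.

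Counting points of a randomly shifted lattice goes back to Kendall (1948). For thin shells around smooth convex bodies with positive curvature, the variance of the count is studied by Cheng, Lebowitz and Major (1994) and by Colzani, Gariboldi and Gigante (2018). The latter point out that it can be far larger than the mean when the curvature has zeros. Jiang (2020) treats special bodies with such zeros. Lemma A.4 below gives a law of large numbers for every analytic hypersurface that is not a cylinder, as soon as the mean diverges. Its proof combines Fourier analysis with the removal of a small Diophantine exceptional set. That idea comes from work on rational points near manifolds by Beresnevich and Yang (2023) and Schindler, Srivastava and Technau (2023).

For a fixed lattice and a sufficiently smooth convex body, the bounds of van der Corput (1920) and Hlawka (1950) correspond to the range $nh^{2d/(d+1)}\to0$. Better exponents are known under extra smoothness (Huxley, 2003). Lemma A.6 needs neither convexity nor a third derivative, and it includes the endpoint. In particular, the $R$-fold dilate of a compact $C^2$ hypersurface with nonzero Gaussian curvature contains $o(R^{d(d-1)/(d+1)})$ integer points. Petrov (2006) proved this for strictly convex plane curves. My use of Ratner's theorem follows Elkies and McMullen (2004); see Smith (2025) for related work on thickened parabolas. The counterexample in Theorem 3.2(b) is in the tradition of Jarník (1926) and Plagne (1999).

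## 2 The Test

### 2.1 Setup

Let $T:\mathbb R^d\to\{0,1\}$ be the assignment rule and $\mathcal B$ the topological boundary of $\{T=1\}$. Write $m=d-1$, and let $\mathcal H^m$ denote Hausdorff measure. The recorded scores $Z_1,\dots,Z_n$ are i.i.d. with probability mass function $p_{n,\theta}$ on the grid
$$G=h(\mathbb Z^d+\theta),\qquad h=h_n\to0,\quad \theta\in[0,1)^d .$$
Points of $G$ are called *sites*, and the offset $\theta$ is the position of the grid. A site on side $t$ that is very close to $b\in\mathcal B$ has probability approximately $h^df_t(b)$, in the sense of Assumption 3.1 below. The null hypothesis is
$$H_0:\ f_0=f_1 .$$
The leading null example is the *rounding model*: a vector with a continuous, compactly supported density $f$ is rounded to the nearest site. In that case $f_0=f_1=f$ on the boundary.

**Running Example.** *Consider two diagnostic rules. The hypertension rule used by BCR is $\mathbf 1\{z_1\ge140\text{ or }z_2\ge90\}$, and its boundary runs parallel to the grid. An obesity rule based on height $z_1$ and weight $z_2$ is $\mathbf 1\{z_2\ge30z_1^2\}$, and its boundary is a parabola.*

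### 2.2 Testing procedure

Fix $q\in\mathbb N$ and $\alpha\in(0,1)$. BCR's test is applied to the recorded scores without modification.

**Step 1: Selection.** Keep the $q$ observations nearest to $\mathcal B$, in sample order. Record their sides $\tilde T_i$ and their nearest boundary points $\tilde B_i$. Ties may be broken in any way.

**Step 2: Clustering.** For each $k=1,\dots,q$, compute an optimal $k$-means partition of $\tilde B_1,\dots,\tilde B_q$. If several partitions are optimal, choose one at random or by a fixed ordering of partitions.

**Step 3: Testing.** Compute
$$S=\max_A\ |A|^{-1/2}\Big|\sum_{i\in A}(\tilde T_i-1/2)\Big|,$$
where $A$ ranges over all clusters from Step 2. Compare $S$ with its $1-\alpha$ quantile under independent Bernoulli$(1/2)$ labels, holding the clusters fixed. Reject if $S$ is larger, and randomize at equality so that the level under such labels is exactly $\alpha$.

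Let $R_n(\theta)$ denote the rejection probability.

## 3 Assumptions and main results

### 3.1 Assumptions

**Assumption 3.1.** There is a bounded open set $\Omega\subset\mathbb R^d$ with the following properties.

(a) $\mathcal B\cap\Omega$ is covered by finitely many compact sets, each contained in an embedded $C^2$ hypersurface, called a *face*. Let $\mathcal B^\circ$ be the set of points of $\mathcal B\cap\Omega$ near which $\mathcal B$ coincides with a face and $T$ differs on its two sides. Then $\mathcal H^m((\mathcal B\cap\Omega)\setminus\mathcal B^\circ)=0$.

(b) The functions $h^{-d}p_{n,\theta}$ are uniformly bounded and vanish outside a fixed compact subset of $\Omega$.

(c) There are continuous functions $f_0,f_1$ on $\mathcal B^\circ$, not both identically zero, with the following property. Along any subsequence and for any offsets $\theta_n$, if sites $z_n\to b\in\mathcal B^\circ$ satisfy $T(z_n)=t$ and $\operatorname{dist}(z_n,\mathcal B)=O(1/n)$, then $h^{-d}p_{n,\theta_n}(z_n)\to f_t(b)$.

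Part (a) allows corners and edges. Parts (b) and (c) are grid versions of a bounded density with one-sided limits.

Let $(B_i^*,T_i^*)_{i\le q}$ be i.i.d. with law proportional to $f_t(b)\,d\mathcal H^m(b)$ on $\mathcal B^\circ\times\{0,1\}$. This is the limit that BCR obtain for continuous scores. Let $R^*$ be the rejection probability when Steps 2 and 3 are applied to this sample. Under $H_0$, $R^*=\alpha$.

One more definition is needed. A hypersurface is a *cylinder* if some nonzero vector is tangent to it everywhere. A face has *order* $r$ if, after a permutation of the coordinates, it equals $M\times\mathbb R^{d-r}$, where $M\subset\mathbb R^r$ is one of the following:

- a point, with $r=1$;
- a $C^2$ hypersurface whose Gaussian curvature is nonzero almost everywhere;
- a connected real analytic hypersurface that is not a cylinder.

The order counts the scores that interact on the face. The third case is not contained in the second. For instance, a rule that depends only on ratios of scores, such as $\mathbf 1\{z_1z_2\ge z_3^2\}$, has a conical boundary whose Gaussian curvature is identically zero.

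### 3.2 Properties of the test

The first result concerns typical positions of the grid. It is the relevant one when the origin of the grid is unrelated to the boundary.

**Theorem 3.1 (Most grids).**

(a) *Let Assumption 3.1 hold, and suppose that every face has order at least $r$. If $nh^r\to0$, then*
$$\int_{[0,1)^d}|R_n(\theta)-R^*|\,d\theta\to0 .$$

(b) *Consider the rounding model with $2^{1-q}\le\alpha$. Let $T$ depend only on the first $r$ scores, so that $\mathcal B=M\times\mathbb R^{d-r}$, and let these scores have positive density on $M$ before rounding. Suppose that $r=1$ and $M$ is a point, or that $M$ is a compact $C^2$ hypersurface with $\mathcal H^{r-1}(M\cap(M+v))=0$ for all $v\ne0$. If $nh^r\to\infty$, then $\int R_n(\theta)\,d\theta\to1$.*

Both parts apply to every compact connected analytic hypersurface $M$. Such a hypersurface has normals in all directions, so it is not a cylinder. If it met a translate in a set of positive measure, it would equal that translate, contradicting compactness. For these boundaries, the size moves from $\alpha$ to one as $h$ crosses the order $n^{-1/r}$.

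The second result makes no assumption about the position of the grid.

**Theorem 3.2 (Every grid).**

(a) *Let Assumption 3.1 hold, and suppose that every face has nowhere vanishing Gaussian curvature. If $nh^{2d/(d+1)}$ is bounded, then $\sup_\theta|R_n(\theta)-R^*|\to0$.*

(b) *Suppose that $nh^{2d/(d+1)}$ is unbounded and $2^{1-q}\le\alpha$. Consider the rounding model with $f>0$ on a closed ball $D$, and fix any offsets $\theta_n$. Let*
$$\mathcal F=\{F\in C^2(D):\ \nabla^2F\text{ is positive definite},\ \min F<0,\ F>0\text{ on }\partial D\}.$$
*For all $F$ in a dense $G_\delta$ subset of $\mathcal F$, the rule $T(z)=\mathbf 1\{z\in D,\ F(z)\le0\}$ gives $\limsup_nR_n(\theta_n)=1$.*

The boundaries in (b) satisfy the geometric conditions of (a). Boundedness of $nh^{2d/(d+1)}$ is therefore necessary and sufficient for validity throughout the class. The necessity is specific to $C^2$ boundaries, which is the smoothness BCR assume when $d\le3$.

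For flat faces, arithmetic takes the place of curvature. For a unit vector $\nu$, define
$$\omega_n(\nu)=\min_{k\in\mathbb Z^d\setminus\{0\}}\Big(\frac{|k|}{nh}+\frac{|k-(k\cdot\nu)\nu|}{h}\Big).$$

**Theorem 3.3 (Flat faces).** *Let Assumption 3.1 hold, and suppose that every face is a hyperplane whose normal satisfies $\omega_n(\nu)\to\infty$. Then $\sup_\theta|R_n(\theta)-R^*|\to0$.*

If $\nu$ is proportional to an integer vector, the condition is $nh\to0$. Suppose instead that $\nu$ is badly approximable, meaning that $|k-(k\cdot\nu)\nu|\ge c|k|^{-1/m}$ for all $k\neq0$. The weighted AM–GM inequality then gives $\omega_n(\nu)\ge c'(nh^d)^{-1/d}$. Thus a cutoff on $z_1+\sqrt2z_2$ needs only $nh^2\to0$.

**Running Example.** *The faces of the hypertension rule have order one, and the guarantee requires $h=o(1/n)$. For the obesity rule, the test is valid on every grid when $h=O(n^{-3/4})$ and on most grids when $h=o(n^{-1/2})$. At $n=10^4$, these three scales are $10^{-4}$, $10^{-3}$ and $10^{-2}$.*

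### 3.3 Discussion

The proofs treat each face separately, so flat and curved faces may be combined when each meets its own condition. The results also hold for the non-randomized test, for which $R^*\le\alpha$ under $H_0$.

The power $R^*$ refers to discontinuities in the distribution of the *recorded* scores. This matters when units manipulate exact scores that are rounded later, for example to protect privacy. Suppose the exact scores have a bounded, compactly supported density with continuous one-sided limits $\bar f_0\ne\bar f_1$, and let $nh\to\infty$. A site within $O(1/n)=o(h)$ of a smooth part of $\mathcal B$ is the center of a cube that $\mathcal B$ asymptotically bisects. Hence Assumption 3.1(c) holds with
$$f_0=f_1=(\bar f_0+\bar f_1)/2 .$$
Wherever the positive results above apply, the limiting power is then $\alpha$, however large the jump.

The remedy is to use each unit's actual assignment as its label, when it is observed. Each nearby site, on either side, then gives mass $(\bar f_t/2+o(1))h^d$ to label $t$. With these masses, the proof of Lemma A.1 yields the limit law proportional to $\bar f_t\,d\mathcal H^m$, which is the limit without rounding.

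## 4 Conclusions and future research

The precision that the BCR test requires depends on the shape of the boundary. A curved boundary can tolerate rounding errors far larger than the distances the test compares. The results here are asymptotic and keep $q$ fixed; I report no simulations or reanalysis of data. Three cases remain open: the limiting size when $nh^d$ converges to a positive constant, curved cylinders with oblique axes, and the exact threshold over all grids for a given analytic boundary.

## Appendix A. Proofs

Write $z=(x,y)\in\mathbb R^m\times\mathbb R$, $e(t)=e^{2\pi it}$ and $\delta=1/(nh)$. Let $E_\theta$ denote integration over $[0,1)^d$. Constants $c,C$ do not depend on $n$.

A *chart* is a relatively open part of a face that, after a permutation of the coordinates, is the graph of a function $g\in C^2(U)$ on an open set $U\subset\mathbb R^m$. It defines a measure $\mu_n$ on $U\times\mathbb R$ by
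$$\mu_n(\Psi)=nh^d\sum_{(x,y)\in G,\ x\in U}\Psi\big(x,n(y-g(x))\big).$$
Given offsets $\theta_n$, call a face *resolved* if it is covered by charts in which $\mu_n$ converges vaguely to Lebesgue measure.

Unfolding the sum over the grid gives $E_\theta\mu_n(\Psi)=\int\Psi$. In the same way, the Fourier coefficient of $\theta\mapsto\mu_n(\psi\otimes\chi)$ at $(a,p)\in\mathbb Z^m\times\mathbb Z$ is
$$\hat\chi(\delta p)\,I_\psi(a,p),\qquad I_\psi(a,p)=\int\psi(x)\,e\Big(-\frac{a\cdot x+pg(x)}h\Big)dx. \tag{A.1}$$

The converse results use the following fact. The maximal value $S=\sqrt q/2$ is attained only by the two constant label vectors. Therefore, when $2^{1-q}\le\alpha$,
$$\text{the test rejects whenever }\tilde T_1=\dots=\tilde T_q. \tag{A.2}$$

### A.1 Proof of theorems

**Proof of Theorem 3.1.** *Part (a).* Consider a face $M\times\mathbb R^{d-r'}$ of order $r'\ge r$. For product test functions, $\mu_n$ is the corresponding quantity for $M\subset\mathbb R^{r'}$ times a Riemann sum of mesh $h$ in the other coordinates. If $r'=1$, the first factor is a Riemann sum of mesh $nh\to0$. If $r'\ge2$, it converges in $L^1(d\theta)$ by Lemma A.3 or A.4, applied in dimension $r'$.

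Countably many charts and test functions determine whether the faces are resolved. Hence every subsequence has a further subsequence along which, for almost every $\theta$, all faces are resolved. Along it, Lemmas A.1 and A.2 give $R_n(\theta)\to R^*$ for almost every $\theta$. Bounded convergence completes the proof.

*Part (b).* Work with the first $r$ coordinates. I claim that, for small $h$ and almost every $\theta$, the site nearest to $M$ is unique. This is clear when $r=1$.

For $r\ge2$, the nearest-point projection $\pi$ onto $M$ is a $C^1$ submersion on a tubular neighborhood of $M$, where $\nabla\operatorname{dist}(z,M)^2=2(z-\pi(z))$. Fix $v\ne0$. At almost every $z$ such that $z$ and $z+v$ lie in this neighborhood at equal distance from $M$, the two gradients agree. Then $\pi(z+v)=\pi(z)+v$, so $\pi(z)$ lies in the null set $M\cap(M-v)$. Such points $z$ form a Lebesgue null set. Taking the union over $v\in h\mathbb Z^r\setminus\{0\}$ proves the claim.

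The nearest site is within $O(h)$ of $M$, so its probability is at least $ch^r$, uniformly in $\theta$. Since $nh^r\to\infty$, it carries at least $q$ observations with probability tending to one. Now apply (A.2). ∎

**Proof of Theorem 3.2.** *Part (a).* By Lemma A.6, the faces are resolved for every sequence $\theta_n$. Lemmas A.1 and A.2 give $R_n(\theta_n)\to R^*$, which is the uniform statement.

*Part (b).* Put $\lambda=h^{d/(d+1)}$, and restrict $n$ to a subsequence along which $A_n=(n\lambda^2)^{1/2}\to\infty$. Let $\mathcal O_n$ be the set of $F\in\mathcal F$ such that no site lies on $\mathcal B$, and at least $A_n/(nh^d)$ treated sites are strictly closer to $\mathcal B$ than every control site. This set is open.

I show that $\bigcup_{n\ge N}\mathcal O_n$ is dense for each $N$. Fix $F_0\in\mathcal F$, a chart of its boundary, and a small $\varepsilon>0$. Use the notation of Lemma A.5. A Haar-distributed affine lattice meets the open set
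$$\{(\xi,\eta):|\xi|<1,\ |\eta-\xi^\top H(x)\xi/2|<\varepsilon\}$$
with positive probability. By that lemma and the portmanteau theorem, for large $n$ the lattice $Y_h(x)$ meets it for all $x$ in a subset of $\operatorname{supp}\psi$ of measure at least $c(\varepsilon)>0$.

A maximal $4\lambda$-separated family of such $x$ has at least $c'(\varepsilon)\lambda^{-m}$ members. The corresponding sites $z_i$ are $2\lambda$-separated. By Taylor's theorem, for large $n$ they lie within $2\varepsilon\lambda^2$ of the boundary, so $|F_0(z_i)|\le C\varepsilon\lambda^2$ with $C$ independent of $\varepsilon$. Take a smooth $\zeta$ supported in the unit ball with $\zeta(0)=1$, and set
$$F_1=F_0-\sum_iF_0(z_i)\,\zeta\big((\cdot-z_i)/\lambda\big).$$
Then $\|F_1-F_0\|_{C^2}\le C\varepsilon$, and $F_1(z_i)=0$ for all $i$. Since $h^d=\lambda^{m+2}$, the number of these sites is at least $c'(\varepsilon)A_n^2/(nh^d)$, which exceeds $A_n/(nh^d)$ for large $n$.

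Fix such an $n$, and consider $F_1-\varepsilon'$ as $\varepsilon'\downarrow0$. No site lies on its boundary, the $z_i$ are treated and at distance $O(\varepsilon')$ from it, and the control sites stay a fixed distance away. Hence $F_1-\varepsilon'\in\mathcal O_n$, which proves density.

The set $\mathcal F$ is open in a Banach space. By Baire's theorem, the $F$ that lie in infinitely many $\mathcal O_n$ form a dense $G_\delta$. Fix such an $F$ and consider those $n$. Some control site is within $O(h)$ of $\mathcal B$, so each treated site counted in $\mathcal O_n$ is as well, and has probability at least $ch^d$. The number of observations on these sites is binomial with mean at least $cA_n\to\infty$. All selected observations are therefore treated with probability tending to one, and (A.2) applies. ∎

**Proof of Theorem 3.3.** Let $g(x)=v\cdot x+c$. For a Schwartz function $\Psi$, the Fourier coefficient of $\theta\mapsto\mu_n(\Psi)$ at $k=(a,p)$ has modulus $|\hat\Psi((a+pv)/h,\delta p)|$. The vector $(-v,1)$ is normal to the face, and $k-p(-v,1)=(a+pv,0)$. Hence, for $k\ne0$,
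$$\omega_n(\nu)\le2|a+pv|/h+C\delta|p| .$$
If $\hat\Psi$ has compact support, it follows that $\mu_n(\Psi)=\int\Psi$ for all large $n$ and all $\theta$.

Choose such a $\Psi\ge0$ that is positive on a given compact set, and apply this identity to $\Psi(z)e(u\cdot z)$ for each $u\in\mathbb R^d$. By Lévy's continuity theorem, $\Psi\,d\mu_n$ converges weakly to $\Psi\,dz$. The face is thus resolved for every sequence $\theta_n$. Lemmas A.1 and A.2 complete the proof. ∎

### A.2 Auxiliary results

**Lemma A.1.** *Let Assumption 3.1 hold. Along any subsequence on which all faces are resolved, $(\tilde B_i,\tilde T_i)_{i\le q}$ converges in distribution to $(B_i^*,T_i^*)_{i\le q}$.*

*Proof.* Let $Q_n$ be $n$ times the law of $(n\operatorname{dist}(Z_1,\mathcal B),Z_1,T(Z_1))$. I first show that $Q_n$ converges vaguely on $[0,\infty)\times\mathbb R^d\times\{0,1\}$ to $Q=ds\,f_t(b)\,d\mathcal H^m(b)$. By Assumption 3.1(b), it suffices to consider test functions $\varphi$ whose support in $z$ is a compact subset of $\Omega$.

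Suppose first that this support is a small neighborhood of a point of $\mathcal B^\circ$, and put $w=n(y-g(x))$ in a chart. On the contributing sites $w$ is bounded and, uniformly,
$$n\operatorname{dist}(z,\mathcal B)=\frac{|w|}{\sqrt{1+|\nabla g(x)|^2}}+o(1),\qquad h^{-d}p_{n,\theta_n}(z)=f_{T(z)}(x,g(x))+o(1).$$
The sign of $w$ determines $T(z)$ outside the Lebesgue null set $\{w=0\}$. Since $d\mathcal H^m=\sqrt{1+|\nabla g|^2}\,dx$, the convergence of $\mu_n$ gives $Q_n(\varphi)\to Q(\varphi)$.

For general $\varphi$, let $\Sigma$ be the part of $\mathcal B\setminus\mathcal B^\circ$ in its support. This is a compact $\mathcal H^m$-null set. Each contributing site is within $O(1/n)$ of one of finitely many compact pieces of charts, and has $w=O(1)$ in that chart. By Assumption 3.1(b), the limiting contribution of the sites within $\varepsilon$ of $\Sigma$ is at most $C$ times the area of these pieces within $2\varepsilon$ of $\Sigma$. This tends to zero with $\varepsilon$. A partition of unity now gives $Q_n\to Q$.

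By (B6), the points $(n\operatorname{dist}(Z_i,\mathcal B),Z_i,T(Z_i))$ converge to a Poisson process with intensity $Q$. This is a homogeneous process on $[0,\infty)$ with i.i.d. marks distributed as $(B_1^*,T_1^*)$. Its first $q+1$ distances are distinct. Hence ties among the first $q+1$ sample distances have vanishing probability, and the first $q$ marks converge jointly. By exchangeability, listing them in sample order applies an independent uniform permutation, which preserves the limit. Finally, projection moves each selected point by $O_p(1/n)$. ∎

With continuous scores, BCR allow any measurable clustering rule. On a grid, a projected location may identify its site and hence its side, so a continuity property is needed.

**Lemma A.2.** *Suppose that $d\ge3$, or that each face is a line or has nonzero curvature almost everywhere. Then the convergence in Lemma A.1 implies that the rejection probability converges to $R^*$.*

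*Proof.* The difference between the $k$-means costs of two partitions has the form $D(b)=\sum_{i,j}c_{ij}\,b_i\cdot b_j$, where $(c_{ij})$ is symmetric with zero row sums. The test depends on the locations only through the signs of finitely many such forms. By the continuous mapping theorem, it suffices to show that each sign is locally constant at almost every point of $(\mathcal B^\circ)^q$.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this twice, at almost every zero of $D$ we have $c_{ij}\,v_i\cdot v_j=0$ for all $i\ne j$ and all tangent vectors $v_i$ at $b_i$ and $v_j$ at $b_j$.

If $d\ge3$, any two tangent spaces share a nonzero vector. So either the zero set is null, or all $c_{ij}$ vanish and $D\equiv0$.

If $d=2$, work on a product of arcs, each of which is straight or has nonzero curvature. Suppose the zero set has positive measure there. If arc $i$ is curved, its tangent is perpendicular to the tangent at $b_j$ only on a null set. Hence $c_{ij}=0$ for all $j\ne i$, and then $c_{ii}=0$. Thus $D$ is a polynomial in the parameters of the straight arcs. It vanishes on a set of positive measure, and so on the whole product. ∎

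The next two lemmas establish that, in a given chart,
$$E_\theta\Big|\mu_n(\Psi)-\int\Psi\Big|\to0\quad\text{for all }\Psi\in L^1(U\times\mathbb R). \tag{A.3}$$
The left side is at most $2\|\Psi\|_1$, so it is enough to check a family of functions with dense span.

**Lemma A.3.** *If $\det\nabla^2g\ne0$ almost everywhere and $nh^d\to0$, then (A.3) holds.*

*Proof.* Fix $\varepsilon\in(0,1)$. Take a ball on which $|(\nabla^2g-H)v|\le\varepsilon|Hv|$ for all $v$, for some invertible matrix $H$. Let $\psi\ge0$ be smooth and supported in this ball. Let $\chi$ be a continuous probability density with compact support.

The function $\delta^{-1}\sum_{l\in\mathbb Z}\chi((\cdot+l)/\delta)$ is 1-periodic with mean one. Its autocorrelation $A$ is nonnegative, has mean one, and is at most $C(1+1/\delta)$. Integrating first over $\theta_d$ and then over the other offsets gives
$$E_\theta\,\mu_n(\psi\otimes\chi)^2=h^m\sum_{j\in\mathbb Z^m}\int\psi_j(x)\,A(g_j(x))\,dx,$$
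where $\psi_j(x)=\psi(x)\psi(x+hj)$ and $g_j(x)=(g(x+hj)-g(x))/h$. The term $j=0$ is $O(h^m+nh^d)=o(1)$.

For $j\ne0$, let $\partial$ denote differentiation in the direction of $Hj$. On the support of $\psi_j$, the ratio $\partial g_j/|Hj|$ lies in $[1-\varepsilon,1+\varepsilon]$. Since $A-1$ has a primitive bounded by one, integration by parts gives
$$\int\psi_jA(g_j)\le\frac{\int\psi_jA(g_j)\,\partial g_j}{(1-\varepsilon)|Hj|}\le\frac{1+\varepsilon}{1-\varepsilon}\int\psi_j+\frac C{|j|}.$$
Only indices with $|j|\le C/h$ contribute. Over these, $h^m\sum|j|^{-1}\to0$ and $h^m\sum\int\psi_j\to(\int\psi)^2$. Therefore
$$\limsup_nE_\theta\Big|\mu_n(\psi\otimes\chi)-\int\psi\Big|\le\Big(\frac{2\varepsilon}{1-\varepsilon}\Big)^{1/2}\int\psi .$$
A partition of unity extends this bound to every smooth $\psi\ge0$ with compact support in $\{\det\nabla^2g\ne0\}$. Let $\varepsilon\to0$. ∎

**Lemma A.4.** *If the face is connected, analytic and not a cylinder, and $nh^d\to0$, then (A.3) holds.*

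*Proof.* The argument has five parts.

*Part 1: Geometry.* Let $\kappa\ge1$ be the maximal rank of $\nabla^2g$ on a connected chart. It is attained on an open set of full measure. Fix $x_0$ in this set, and let $\gamma:U\to\mathbb R^\kappa$ consist of $\kappa$ components of $\nabla g$ whose differentials are independent at $x_0$. By the rank theorem, $\nabla g=\Gamma(\gamma)$ near $x_0$ for a smooth immersion $\Gamma$.

The function $x\cdot\nabla g-g$ has differential $x\cdot d(\nabla g)$, so near $x_0$ it equals $L(\gamma)$ for a smooth $L$. Differentiating this identity gives
$$D\Gamma(\gamma(x))^\top x=\nabla L(\gamma(x)).$$
For a fixed value of $\gamma$, these are $\kappa$ independent linear equations in $x$. So the fiber of $\gamma$ through $x$ is an open part of an affine $(m-\kappa)$-plane $\Pi_x$. By analyticity, $\gamma$ and $\nabla g$ are constant on the intersection of $\Pi_x$ with a fixed ball around $x_0$. The same equations show that, for $x,x'$ near $x_0$,
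$$\operatorname{dist}(x',\Pi_x)\le C|\gamma(x')-\gamma(x)|. \tag{A.4}$$

The derivatives of $\nabla g$ of positive order at $x_0$ span $\mathbb R^m$. Otherwise $u\cdot\nabla g$ would equal a constant $u_0$ for some $u\neq0$, and by analyticity $(u,u_0)$ would be tangent to the whole face. Hence (B2) applies to $\nabla g$ on a ball around $x_0$.

It suffices to prove (A.3) for $\psi\otimes\chi$, where $\psi$ is smooth and supported in a sufficiently small ball around $x_0$, and $\hat\chi$ is smooth with compact support.

*Part 2: Dyadic decomposition.* The terms with $p=0$ in (A.1) add up to $\int\chi$ times a Riemann sum for $\psi$. They converge uniformly to $\int\psi\int\chi$.

For $p\ne0$, write $1=\sum_K\beta(p/K)$, where $K=1,2,4,\dots$ and $\beta$ is smooth and supported in $\{1/2\le|t|\le2\}$. Let $P_K\psi$ be the function of $\theta$ with Fourier coefficients $\beta(p/K)\hat\chi(\delta p)I_\psi(a,p)$. Only $K\le C/\delta$ contribute. Put
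$$\sigma=(h/K)^{1/2},\qquad\varepsilon=(hK^{1/m})^{1/2}.$$
Then $\sigma\le h^{1/2}$ and $\varepsilon\le C(nh^d)^{1/(2m)}$, so both tend to zero uniformly in $K$. Both are geometric sequences as $K$ runs over powers of two. It therefore suffices to prove, for some $c>0$,
$$E_\theta|P_K\psi|\le C(\sigma^c+\varepsilon^c). \tag{A.5}$$

Define $\chi_K$ by $\hat\chi_K(t)=\beta(t)\hat\chi(\delta Kt)$. Since $\delta K\le C$, we have $\|\chi_K\|_1\le C$. By (A.1), $P_K\psi$ is $\mu_n(\psi\otimes\chi_K)$ with $n$ replaced by $K/h$. Hence, for any weight $\psi'$,
$$E_\theta|P_K\psi'|\le C\|\psi'\|_1. \tag{A.6}$$

*Part 3: The exceptional set.* Call $x$ *good* if
$$|a+p\nabla g(x)|\ge\varepsilon K^{-1/m}\quad\text{for all }(a,p)\in\mathbb Z^d\setminus\{0\}\text{ with }|p|\le4K .$$
Suppose that $x$ is not good, and let $\ell=K^{1/m}\varepsilon^{-1/d}$. In the notation of Appendix B, the dual of $\Lambda_\ell(\nabla g(x))$ has a nonzero vector of length at most $5\varepsilon^{m/d}$. The vectors of $\Lambda_\ell(\nabla g(x))$ orthogonal to it form an $m$-dimensional lattice of covolume at most $5\varepsilon^{m/d}$. By Minkowski's theorem, this lattice has a nonzero vector of length at most $C\varepsilon^{1/d}$. By (B2), the points of $\operatorname{supp}\psi$ that are not good have measure at most $C\varepsilon^c$.

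Take a smooth, compactly supported $\zeta\ge0$ whose integer translates sum to one on $\mathbb R^\kappa$. Split $\psi$ into the pieces
$$\psi_\tau=\psi\,\zeta(\gamma/\sigma-\tau),\qquad\tau\in\mathbb Z^\kappa .$$
At most $C\sigma^{-\kappa}$ of them are nonzero. Call $\tau$ good if $\operatorname{supp}\psi_\tau$ contains a good point, and fix such a point $x_\tau$. The sum of the remaining pieces is bounded by $|\psi|$ and vanishes at good points. By (A.6), it contributes at most $C\varepsilon^c$ to (A.5).

*Part 4: One good piece.* Write $x=x_\tau+u+\sigma u'$, with $u$ parallel and $u'$ orthogonal to $\Pi_{x_\tau}$. By (A.4), $(u,u')$ is bounded on $\operatorname{supp}\psi_\tau$. Since $\gamma$ and $\nabla g$ are constant along the plane,
$$\frac{\gamma(x)-\gamma(x_\tau)}\sigma=\int_0^1D\gamma(x_\tau+u+t\sigma u')\,u'\,dt$$
and
$$\frac ph\big[g(x)-g(x_\tau)-\nabla g(x_\tau)\cdot(x-x_\tau)\big]=\frac pK\int_0^1(1-t)\,u'^\top\nabla^2g(x_\tau+u+t\sigma u')\,u'\,dt .$$
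For $|p|\le2K$, every derivative of the right sides in $(u,u')$ is bounded, uniformly in $n,K,p,\tau$.

Let $\xi=a+p\nabla g(x_\tau)$, with components $\xi_\parallel$ and $\xi_\perp$ relative to the plane. Up to a factor of modulus one, $I_{\psi_\tau}(a,p)$ is $\sigma^\kappa$ times the Fourier transform, at $(\xi_\parallel/h,\sigma\xi_\perp/h)$, of a function with bounded support and bounded derivatives. Therefore
$$|I_{\psi_\tau}(a,p)|\le C\sigma^\kappa W_\tau(a,p),\qquad W_\tau(a,p)=\big(1+|\xi_\parallel|/h+\sigma|\xi_\perp|/h\big)^{-d}. \tag{A.7}$$

*Part 5: Summation.* All sums below are over good $\tau$ and over $(a,p)$ with $K/2\le|p|\le2K$.

First fix $(a,p)$. We have $W_\tau\le(1+\sigma|\xi|/h)^{-d}$ and $\gamma(x_\tau)=\sigma(\tau+O(1))$. So $\kappa$ of the coordinates of $\sigma\xi/h$ equal a fixed vector plus $(p/K)\tau+O(1)$. Since $d>\kappa$, it follows that $\sum_\tau W_\tau(a,p)\le C$.

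Next fix $\tau$. Because $x_\tau$ is good, the points $\xi$ for different $(a,p)$ are separated by at least $\varepsilon K^{-1/m}=h/\varepsilon$. Tile $\mathbb R^m$ by boxes with sides $h$ along the plane and $h/\sigma$ across it. Each box contains at most $C(1+\varepsilon/\sigma)^\kappa$ of these points. Since $d>m$, it follows that $\sum_{a,p}W_\tau(a,p)\le C(1+\varepsilon/\sigma)^\kappa$.

Parseval's identity, (A.7) and these two bounds give
$$E_\theta\Big|P_K\sum_\tau\psi_\tau\Big|^2\le C\sigma^{2\kappa}\sum_{a,p}\Big(\sum_\tau W_\tau\Big)^2\le C\sigma^{2\kappa}\sum_\tau\sum_{a,p}W_\tau\le C(\sigma+\varepsilon)^\kappa .$$
Together with Part 3, this proves (A.5). ∎

In the last two lemmas, $H(x)=\nabla^2g(x)$ is invertible on $U$, the offsets $\theta_n$ are arbitrary, and
$$\lambda=h^{d/(d+1)},\qquad\ell=\lambda/h\to\infty .$$
Magnifying the grid around $(x,g(x))$ gives
$$Y_h(x)=\Big\{\Big(\frac{x'-x}\lambda,\ \frac{y'-g(x)-\nabla g(x)\cdot(x'-x)}{\lambda^2}\Big):(x',y')\in G\Big\}.$$
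This is a translate of the unimodular lattice $\Lambda_\ell(\nabla g(x))$.

**Lemma A.5.** *Let $x$ be random with density $\psi\in C_c(U)$. Then $(x,Y_h(x))$ converges in distribution to $(x,Y)$, where $Y$ is a Haar-distributed affine lattice independent of $x$.*

*Proof.* The map $\nabla g$ is a local diffeomorphism, so it preserves absolute continuity of laws. Apply (B1) to $\psi$ and to its reweightings by continuous functions. This shows that $(x,\Lambda_\ell(\nabla g(x)))$ converges to a pair whose second component is Haar and independent of $x$. The translates of a lattice form a compact torus, so $(x,Y_h(x))$ is tight. Consider any subsequential limit $(x,Y)$.

For $t\in\mathbb R^m$, define the affine map
$$u_x(t)(\xi,\eta)=\big(\xi-t,\ \eta-t^\top H(x)\xi+t^\top H(x)t/2\big).$$
These maps form a unipotent group, because they act as translations in the coordinates $(\xi,\eta-\xi^\top H(x)\xi/2)$.

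By Taylor's theorem, $Y_h(x+\lambda t)$ is the image of $Y_h(x)$ under an affine map that converges to $u_x(t)$, uniformly on $\operatorname{supp}\psi$. The total variation distance between the laws of $x$ and $x+\lambda t$ tends to zero. Hence $(x,u_x(t)Y)$ has the same law as $(x,Y)$. Use this for rational multiples of the first basis vector $e_1$, and extend by continuity. For almost every $x$, the conditional law of $Y$ is then invariant under $\{u_x(se_1):s\in\mathbb R\}$ and projects to Haar measure on lattices.

Since $H(x)e_1\ne0$, the linear parts of this flow act ergodically on lattices by (B4). Almost every ergodic component of the conditional law therefore also projects to Haar measure. By (B5), such a component is the invariant measure on an orbit of a closed connected group $L$ that contains the flow. The image of $L$ in $SL_d(\mathbb R)$ has an orbit of full measure. It thus has full dimension and equals $SL_d(\mathbb R)$.

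The translations in the Lie algebra of $L$ consequently form an $SL_d(\mathbb R)$-invariant subspace, which is $\{0\}$ or $\mathbb R^d$. In the first case, the Levi–Malcev theorem shows that $L$ is conjugate to $SL_d(\mathbb R)$, so it fixes a point of $\mathbb R^d$. This is impossible, because $u_x(e_1)$ has no fixed point. So $L$ is the full group $SL_d(\mathbb R)\ltimes\mathbb R^d$, and the component is Haar measure. ∎

**Lemma A.6.** *If $n\lambda^2$ is bounded, then $\mu_n$ converges vaguely to Lebesgue measure.*

*Proof.* Let $\bar\mu$ be defined like $\mu_n$, with $n$ replaced by $\lambda^{-2}$. Each site then has weight $h^d\lambda^{-2}=\lambda^m$. Parts 1 and 2 treat $\bar\mu$, and Part 3 returns to $\mu_n$.

*Part 1: Uniform integrability.* Let $\psi\in C_c(U)$ and $\zeta\in C_c(\mathbb R^m)$ be probability densities, and let $\chi\in C_c(\mathbb R)$ be nonnegative. For $x$ with density $\psi$, put
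$$V_h(x)=\sum_{(\xi,\eta)\in Y_h(x)}\zeta(\xi)\,\chi\big(\eta-\xi^\top H(x)\xi/2\big).$$
Choose a Schwartz function $\Phi\ge0$, with $\hat\Phi$ compactly supported, that dominates the summand for all $x\in\operatorname{supp}\psi$. Poisson summation gives
$$V_h(x)\le N\big(\Lambda_\ell(\nabla g(x))\big),\qquad N(\Lambda)=\sum_{k\in\Lambda^*}|\hat\Phi(k)| .$$
The vector $\nabla g(x)$ has a continuous density $\rho$ with compact support. By the formula for the dual lattice in Appendix B, for large $\ell$ the mean of this upper bound is
$$|\hat\Phi(0)|+\ell^{-m}\sum_{p\ne0}\int|\hat\Phi(v,p\ell^{-m})|\ \Big[|p|^{-m}\sum_{a\in\mathbb Z^m}\rho\Big(\frac{v/\ell-a}p\Big)\Big]dv .$$
The bracket is a Riemann sum for $\rho$. It is uniformly bounded and tends uniformly to one as $|p|\to\infty$. So the mean converges to $|\hat\Phi(0)|+\int|\hat\Phi|$, which is the Haar mean of $N$ by (B3).

Since $N$ is continuous, the upper bound also converges in distribution by (B1). Nonnegative variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable. Hence $V_h$ is uniformly integrable. A Haar affine lattice has intensity equal to Lebesgue measure, so Lemma A.5 gives
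$$\int\psi V_h\to\int\chi. \tag{A.8}$$

*Part 2: The critical thickness.* By Taylor's theorem,
$$\int\psi V_h=\sum_{(x',y')\in G}\int\psi(x)\,\zeta\Big(\frac{x'-x}\lambda\Big)\,\chi\Big(\frac{y'-g(x')}{\lambda^2}+o(1)\Big)dx,$$
where the $o(1)$ is uniform. Given a compact $E\subset U\times\mathbb R$, choose $\psi\otimes\chi$ positive on a neighborhood of $E$. The right side is then at least $c\bar\mu(E)$, so $\bar\mu(E)=O(1)$ by (A.8).

For general $\psi$ and $\chi$, this local bound and uniform continuity show that the right side equals $\bar\mu(\psi\otimes\chi)+o(1)$. By (A.8), $\bar\mu$ converges vaguely to Lebesgue measure, for every sequence of offsets.

*Part 3: Thicker shells.* A vertical translation of the grid only changes its offset. Hence, for each $\varepsilon>0$, we have $\bar\mu(\psi\otimes\mathbf 1_J)\to\varepsilon$ uniformly over *all* intervals $J$ of length $\varepsilon$.

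Put $A=1/(n\lambda^2)$, which is bounded away from zero. For a bounded interval $I$,
$$\mu_n(\psi\otimes\mathbf 1_I)=A^{-1}\bar\mu(\psi\otimes\mathbf 1_{AI}).$$
Approximate $AI$ from inside and outside by $A|I|/\varepsilon+O(1)$ disjoint intervals of length $\varepsilon$. This gives $\mu_n(\psi\otimes\mathbf 1_I)=|I|+O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

## Appendix B. Results on lattices and point processes

The space of unimodular lattices is $SL_d(\mathbb R)/SL_d(\mathbb Z)$. The space of their translates, called affine lattices, is $(SL_d(\mathbb R)\ltimes\mathbb R^d)/(SL_d(\mathbb Z)\ltimes\mathbb Z^d)$. Haar measure means the invariant probability on either space. For $\ell\ge1$ and $v\in\mathbb R^m$, the lattice $\Lambda_\ell(v)$ and its dual are
$$\Lambda_\ell(v)=\{(j/\ell,\ \ell^m(l-v\cdot j)):(j,l)\in\mathbb Z^m\times\mathbb Z\},$$
$$\Lambda_\ell(v)^*=\{(\ell(a+pv),\ p\ell^{-m}):(a,p)\in\mathbb Z^m\times\mathbb Z\}.$$

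**(B1)** *Expanding horospheres* (Kleinbock and Margulis, 1996). If $v$ is random and has a density, then $\Lambda_\ell(v)$ converges in distribution to Haar measure as $\ell\to\infty$.

**(B2)** *Quantitative nondivergence* (Kleinbock and Margulis, 1998, Proposition 2.3). Let $v$ be a smooth map into $\mathbb R^m$ whose derivatives of positive order at $x_0$ span $\mathbb R^m$. There are a ball around $x_0$ and constants $C,c>0$ such that, for all $\ell\ge1$ and $\varepsilon>0$, the points $x$ of the ball for which $\Lambda_\ell(v(x))$ has a nonzero vector shorter than $\varepsilon$ have measure at most $C\varepsilon^c$.

**(B3)** *Mean value formula* (Siegel, 1945). For $\varphi\in C_c(\mathbb R^d)$, the Haar mean of $\sum_{k\in\Lambda\setminus\{0\}}\varphi(k)$ is $\int\varphi$. The same holds for $\Lambda^*$, since duality preserves Haar measure.

**(B4)** *Ergodicity* (Moore, 1966). Every noncompact closed subgroup of $SL_d(\mathbb R)$ acts ergodically on the space of unimodular lattices.

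**(B5)** *Measure classification* (Ratner, 1991). On the quotient of a connected Lie group by a lattice, every ergodic invariant probability of a unipotent one-parameter subgroup is the $L$-invariant probability on a closed orbit of a closed connected subgroup $L$ containing that one-parameter subgroup.

**(B6)** *Poisson convergence* (Resnick, 1987, Proposition 3.21). Let $X_{n1},\dots,X_{nn}$ be i.i.d. in a locally compact separable metric space. If $n$ times their common law converges vaguely to a Radon measure $Q$, then their point process converges in distribution to the Poisson process with intensity $Q$.
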